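\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf Exact tails of exponential family count autoregressions and a logarithmic rate for the Poisson quasi-likelihood estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
A count autoregression with an exponential family conditional distribution has a stationary solution with finite mean when its conditional mean is a contraction. We ask whether this solution has any higher moment, and what happens to inference when it does not.
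For a class of families whose variance grows like $\lambda^{1+q}$ with $q>1$, which includes the restricted generalized Poisson family, it has none. In asymptotically linear models with infinite memory and covariates, the tail is equivalent to $y^{-1}(\log y)^{-1-\kappa}$ times a positive periodic function of $\log\log y$, with an explicit $\kappa$.
In the corresponding INGARCH-X models, the Poisson quasi-maximum likelihood estimator converges at the exact rate $(\log n)^{-\kappa}$. Its normalized error has a deterministic nonzero limit, and the coverage of its sandwich confidence regions tends to zero. The minimum density power divergence estimator remains asymptotically normal at the rate $\sqrt n$.

\section{Introduction}

Many models for time series of counts draw each observation from a one-parameter exponential family whose mean is a function of the past. Their stability theory is the same for all families. Davis and Liu (2016) showed that a contraction condition on the conditional mean yields a stationary ergodic solution with finite mean. Aknouche and Francq (2021) extended this to stochastically ordered families, and Diop and Kengne (2020) to models with infinite memory and exogenous covariates.

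\medskip

Estimation theory usually requires more than a finite mean. Ahmad and Francq (2016) assume a moment of order $1+\epsilon$ for the Poisson quasi-maximum likelihood estimator (QMLE). Diop and Kengne (2020) place the same condition in their general framework, and take $\epsilon>3$ for the asymptotic normality of the minimum density power divergence estimator (MDPDE). For exponential families they refer to their existence result, which provides the first moment only. This leaves a question: does the contraction condition give a moment of order larger than one for every exponential family, and if not, does it matter?

\medskip

The moment results that we know of concern variances which are at most quadratic in the mean. Poisson models have all moments (Ferland {\it et al.} (2006), Doukhan {\it et al.} (2012)). For the negative binomial and related distributions, moments exist under restrictions on the coefficients (Zhu (2011), Davis and Liu (2016), Aknouche and Francq (2021)). Recently, Lu and Zhu (2026) found power tails in softplus models at a unit root, with a conditional variance proportional to the mean. They proved that the Poisson QMLE keeps the rate $\sqrt n$ there whenever the mean is finite, even if the variance is infinite.

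\medskip

We show that the behavior is different when the variance function $V$ grows faster than $\lambda^2$. A preliminary result (Proposition \ref{prop_mom}) states that no moment of order larger than one exists in this case, however small the linear feedback. The main results concern families with $V(\lambda)\asymp\lambda^{1+q}$, $q>1$. Let $a\in(0,1)$ be the total weight of the past counts in the conditional mean, and put
\begin{equation}\label{kappa}
\kappa=\frac{\log(1/a)}{\log q}.
\end{equation}
We establish that:
(i) the stationary tail is $y^{-1}(\log y)^{-1-\kappa}$ up to a periodic factor in $\log\log y$, which cannot in general be replaced by a constant;
(ii) the error of the Poisson QMLE is, to first order, a deterministic bias of size $(\log n)^{-\kappa}$, which its estimated standard errors do not detect;
(iii) the MDPDE is still $\sqrt n$-consistent and asymptotically normal, so that the slow rate is due to the estimator.
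All this occurs inside the contraction region, with a correctly specified mean and with conditional distributions that have exponential tails. To our knowledge, (i) and (ii) are new. Point (iii) follows from standard arguments once suitable bounds are available.

\medskip

Informally, when $\lambda$ is large, the mean $\lambda$ is carried by rare values of order $\lambda^q$. The part of the stationary mean located above $y^q$ is therefore about $a$ times the part located above $y$. We turn this into a functional equation with an exponentially small remainder, and we analyze the QMLE by iterating an empirical version of it.

Several ingredients have precedents. Treating the remainder as a forcing term follows the implicit renewal theory of Goldie (1991) for the power tails of Kesten (1973). Following the mean rather than the probability is the size-biasing idea of Lyons {\it et al.} (1995), and the doubly exponential scale appears in Davies (1978). For equations with a rescaled argument, their log-periodic solutions and their iteration by random series, see Kato and McLeod (1971) and Bogachev {\it et al.} (2015). Feller (1945) observed that an average of independent variables with a barely finite mean falls short of that mean by a slowly vanishing amount. Hall and Yao (2003) obtained slow rates for the QMLE in GARCH models, where the heavy tail is an assumption on the innovations. Here it is produced by the feedback.

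\medskip

Section 2 presents the model and states the results. Examples are given in Section 3, and all the proofs are in Section 4.

\section{Model specification and main results}

\subsection{Model formulation}

Consider the family
\[
g(y|\eta)=\exp\{\eta y-A(\eta)\}h(y),\qquad y\in\N_0=\{0,1,\ldots\},\quad \eta<\eta_+\le\infty ,
\]
where $h(0)>0$ and $B=A'$ maps $(-\infty,\eta_+)$ onto $(0,\infty)$. We write $\PP_\lambda$ and $\E_\lambda$ for the distribution and expectation of a variable $Y$ from this family with mean $\lambda$. Its variance is $V(\lambda)=B'(B^{-1}(\lambda))$. Let $X_t\in\R^{d_x}$ be a vector of covariates and $\F_t=\sigma\{(Y_s,X_s),\,s\le t\}$. The model is
\begin{equation}\label{model}
Y_t|\F_{t-1}\sim\PP_{\lambda_t}\quad\text{with}\quad \lambda_t=f(Y_{t-1},Y_{t-2},\ldots;X_{t-1},X_{t-2},\ldots)\ge\underline c>0 .
\end{equation}
Throughout, $(Y_t,X_t)_{t\in\Z}$ is a strictly stationary and ergodic solution of (\ref{model}) with $\mu=\E Y_0<\infty$.

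Proposition 3.1 of Diop and Kengne (2020), based on Doukhan and Wintenberger (2008), provides such a solution under the following conditions. The covariates satisfy $X_t=u(X_{t-1},\ldots;\varepsilon_t)$ with $(\varepsilon_t)$ i.i.d.\ and $\E\|u(0;\varepsilon_0)\|<\infty$, and
\[
|f(y;x)-f(y';x')|\le\sum_k a_k|y_k-y'_k|+\sum_k a'_k\|x_k-x'_k\|,\qquad
\E\|u(x;\varepsilon_0)-u(x';\varepsilon_0)\|\le\sum_k a''_k\|x_k-x'_k\|,
\]
where $\sum_k a'_k<\infty$ and $\sum_k\max(a_k,a''_k)<1$. Our proofs use neither this structure of the covariates nor any mixing rate.

\medskip

We write $\E[Z;E]=\E[Z\one_E]$, and $\asymp$ means that a ratio is bounded above and below by positive constants. We shall use the following assumptions.
\begin{enumerate}
\item[(\textbf{A1}):] there exist $k_0\ge1$, $b>0$ and $C_0\ge 0$ such that $\lambda_t\ge bY_{t-k_0}-C_0$;
\item[(\textbf{A2}):] $\lambda_t=\sum_{k\ge1}\psi_kY_{t-k}+R_t$, where $0\le\psi_k=O(k^{-\nu})$ for some $\nu>1$, $a=\sum_k\psi_k\in(0,1)$, and $\E|R_0|^{1+\delta}<\infty$ for some $\delta>0$;
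\item[(\textbf{A3}):] $\eta_+=0$, and there exist $q>1$ and $h_*,\delta>0$ such that, as $x\to\infty$,
\[
H(x):=\sum_{y\le x}yh(y)=h_*x^{1/q}+O(x^{1/q-\delta}).
\]
\end{enumerate}
The term $R_t$ contains the intercept, the covariates and the nonlinear part of $f$. A finite $\eta_+$ can always be moved to $0$ by replacing $h(y)$ with $e^{\eta_+y}h(y)$. Assumption (\textbf{A3}) implies that $V(\lambda)\asymp\lambda^{1+q}$ on $[\underline c,\infty)$; see Lemma \ref{lem_fam}.

\subsection{Moments and tail of the stationary solution}

For $p>1$ and $0<c<\infty$, let $m_p(c)=c\{\Gamma(p+1/c)/\Gamma(1/c)\}^{1/p}$. This is the $L^p$ norm of a gamma variable with mean $1$ and variance $c$. Put $m_p(0)=1$ and $m_p(\infty)=\infty$.

\begin{prop}\label{prop_mom}
Assume that $V(\lambda)/\lambda^2\to c\in[0,\infty]$ as $\lambda\to\infty$, and let $p>1$.
\begin{enumerate}
\item[(i)] Suppose that $\lambda_t\le R_t+\sum_k a_kY_{t-k}$, where $(R_t)$ is non-negative and stationary, $\E R_0^p<\infty$, and $0\le a_k=O(k^{-\nu})$ with $\nu>1$. If $c<\infty$ and $m_p(c)\sum_ka_k<1$, then $\E Y_0^p<\infty$.
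\item[(ii)] If (\textbf{A1}) holds and $b\,m_p(c)>1$, then $\E Y_0^p=\infty$.
\end{enumerate}
\end{prop}

For finite $c$ we have $m_p(c)\to1$ as $p\downarrow1$. Every contracting model with $a_k=O(k^{-\nu})$ and covariates in $L^{1+\delta}$ then has a moment of order larger than one. For $c=\infty$, no model satisfying (\textbf{A1}) has such a moment. Our first main result gives the exact tail in this regime.

\begin{thm}\label{th_tail}
Assume (\textbf{A1})--(\textbf{A3}) and define $\kappa$ by (\ref{kappa}). There is an infinitely differentiable function $\Phi:(0,\infty)\to(0,\infty)$, with $\Phi'<0$ and $\Phi(qu)=a\Phi(u)$, such that, as $y\to\infty$,
\begin{align}
\E[Y_0;Y_0>y]&=\Phi(\log y)+O\big((\log y)^{-1-\kappa}\big),\label{tail1}\\
\PP(Y_0>y)&=\frac{\Pi(\log_q\log y)+O(1/\log y)}{y\,(\log y)^{1+\kappa}}.\label{tail2}
\end{align}
Here $\Pi(v)=-q^{(1+\kappa)v}\Phi'(q^v)$ is smooth, strictly positive and $1$-periodic.
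\end{thm}

The functional equation gives $\Phi(u)\asymp u^{-\kappa}$. The tail index equals one for all values of the coefficients, and for $p>0$ the expectation $\E[Y_0\log^p(1+Y_0)]$ is finite if and only if $p<\kappa$. The next result shows that the periodic factor is needed.

\begin{prop}\label{prop_osc}
Fix a family satisfying (\textbf{A3}) and coefficients $(\psi_k)$ as in (\textbf{A2}), and let $\lambda_t=\omega+\sum_k\psi_kY_{t-k}$. For all sufficiently large $\omega$, the function $\Pi$ is not constant.
\end{prop}

\subsection{Quasi-likelihood and density power divergence estimators}

We now consider the INGARCH-X model, in which $\lambda_t=\lambda_t(\theta^*)$ and
\begin{equation}\label{ingarch}
\lambda_t(\theta)=\alpha_0+\sum_{i=1}^{d_1}\alpha_iY_{t-i}+\sum_{i=1}^{d_2}\beta_i\lambda_{t-i}(\theta)+\gamma^TX_{t-1},\qquad d_1\ge1,\ d_2\ge0 .
\end{equation}
The parameter is $\theta=(\alpha_0,\ldots,\alpha_{d_1},\beta_1,\ldots,\beta_{d_2},\gamma^T)^T\in\R^d$, and $\lambda_t(\theta)$ is the stationary solution of this recursion. The covariates may be absent. A dot denotes the gradient in $\theta$ at $\theta^*$. We assume:
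\begin{enumerate}
\item[(\textbf{A4}):] $\Theta$ is a compact convex subset of $\{\theta\in(0,\infty)^d:\sum_i\beta_i<1\}$, and $\theta^*$ is an interior point with $\sum_{i\ge1}\alpha^*_i+\sum_i\beta_i^*<1$; the covariates are non-negative and $\E\|X_0\|^{1+\delta}<\infty$ for some $\delta\in(0,1]$;
\item[(\textbf{A5}):] $\lambda_0(\theta)=\lambda_0(\theta^*)$ a.s.\ implies $\theta=\theta^*$, and $v^T\dot\lambda_0=0$ a.s.\ implies $v=0$.
\end{enumerate}
Under (\textbf{A4}), assumptions (\textbf{A1}) and (\textbf{A2}) hold with $a=a(\theta^*)$, where
\[
a(\theta)=\frac{\sum_{i\ge1}\alpha_i}{1-\sum_i\beta_i}.
\]
Assumption (\textbf{A5}) consists of the usual identifiability conditions.

Let $\widehat\lambda_t(\theta)$ be obtained from $\lambda_t(\theta)$ by setting the unobserved $Y_s$ and $X_s$, $s\le0$, equal to zero. The Poisson QMLE is
\[
\widetilde\theta_n=\underset{\theta\in\Theta}{\rm argmax}\ \sum_{t=1}^n\big\{Y_t\log\widehat\lambda_t(\theta)-\widehat\lambda_t(\theta)\big\}.
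\]
Its covariance is customarily estimated by the sandwich matrix $\widehat\Omega_n=n^{-1}\widehat J_n^{-1}\widehat I_n\widehat J_n^{-1}$, where
\[
\widehat J_n=\frac1n\sum_{t=1}^n\widehat\lambda_t\widehat D_t\widehat D_t^T,\qquad
\widehat I_n=\frac1n\sum_{t=1}^n(Y_t-\widehat\lambda_t)^2\widehat D_t\widehat D_t^T,\qquad
\widehat D_t=\frac{\partial\log\widehat\lambda_t}{\partial\theta}
\]
are evaluated at $\widetilde\theta_n$. Put $D_t=\dot\lambda_t/\lambda_t$ and $J=\E[\lambda_0D_0D_0^T]$. Our second main result gives the first-order behavior of $\widetilde\theta_n$.

\begin{thm}\label{th_qmle}
Assume (\textbf{A3})--(\textbf{A5}). Then $J$ is finite and positive definite, $\widetilde\theta_n\to\theta^*$ a.s., and
\begin{equation}\label{bias}
\frac{\widetilde\theta_n-\theta^*}{\Phi(\log n)}\ \stackrel{\PP}{\longrightarrow}\ -\frac{1-a}{a}\,J^{-1}\dot a\ \ne0 .
\end{equation}
Moreover, $\widehat\Omega_n=O_P\big((\log n)^{-2\kappa-1/2}\big)$. Hence, for every fixed $z_0>0$, the probability that the confidence ellipsoid $\{\widetilde\theta_n+\widehat\Omega_n^{1/2}z:\|z\|\le z_0\}$ contains $\theta^*$ tends to zero.
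\end{thm}

Since $\dot a^TJ^{-1}\dot a>0$, we have $\PP(a(\widetilde\theta_n)<a)\to1$, so the QMLE underestimates the feedback. Since $\Phi(\log n^q)=a\Phi(\log n)$, raising the sample size to the power $q$ only multiplies the leading error by $a$.

\medskip

Write $g_\lambda(y)=\PP_\lambda(Y=y)$. Following Basu {\it et al.} (1998) and Diop and Kengne (2020), the MDPDE $\widehat\theta_{\alpha,n}$ minimizes $\sum_{t=1}^n\ell_\alpha(Y_t,\log\widehat\lambda_t(\theta))$ over $\Theta$, where
\[
\ell_\alpha(y,\log\lambda)=\sum_{k\ge0}g_\lambda(k)^{1+\alpha}-\Big(1+\frac1\alpha\Big)g_\lambda(y)^\alpha\quad(\alpha>0),\qquad \ell_0(y,\log\lambda)=-\log g_\lambda(y).
\]
The geometric QMLE (Aknouche {\it et al.} (2018)) uses instead the loss $\ell(y,z)=(y+1)\log(1+e^z)-yz$, and does not require knowledge of the family. Primes on a loss denote derivatives in its second argument.

\begin{thm}\label{th_mdpde}
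Assume (\textbf{A3})--(\textbf{A5}). For every $\alpha\ge0$, $\widehat\theta_{\alpha,n}\to\theta^*$ a.s.\ and
\[
\sqrt n(\widehat\theta_{\alpha,n}-\theta^*)\stackrel{\mathcal D}{\longrightarrow}\mathcal N_d(0,J_\alpha^{-1}I_\alpha J_\alpha^{-1}),
\]
where $J_\alpha=\E[\ell_\alpha''(Y_0,\log\lambda_0)D_0D_0^T]$ and $I_\alpha=\E[\ell'_\alpha(Y_0,\log\lambda_0)^2D_0D_0^T]$. If $q\le2$, the same holds for the geometric QMLE, with its loss in place of $\ell_\alpha$.
\end{thm}

For $\alpha=0$, orders $(1,1)$ and no covariates, this conclusion was obtained by Davis and Liu (2016) under integrability conditions on the likelihood and the score. The theorems of Diop and Kengne (2020) do not apply here, because their moment condition fails at every parameter value allowed by (\textbf{A4}).

\section{Examples}

\subsection{Some exponential families}

The Poisson family has $c=0$, and the negative binomial family with size $r$ has $c=1/r$. For $\lambda_t=\alpha_0+\alpha_1Y_{t-1}$, Proposition \ref{prop_mom} shows that $\E Y_0^p$ is finite if $\alpha_1m_p(c)<1$ and infinite if $\alpha_1m_p(c)>1$. For $p=2$ this recovers the known condition $\alpha_1^2(1+1/r)<1$.

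The restricted generalized Poisson family (Famoye (1993)) is the Abel family in the list of cubic families of Letac and Mora (1990). For a fixed $\phi>0$, it is given by
\[
g_\lambda(y)=\frac{\vartheta^y(1+\phi y)^{y-1}}{y!}e^{-\vartheta(1+\phi y)},\qquad \vartheta=\frac{\lambda}{1+\phi\lambda},\qquad V(\lambda)=\lambda(1+\phi\lambda)^2 .
\]
Take $e^\eta=\phi\vartheta e^{1-\phi\vartheta}\in(0,1)$. By Stirling's formula,
\[
h(y)=\frac{e^{-1/\phi}(1+\phi y)^{y-1}}{(\phi e)^y\,y!}=\frac{y^{-3/2}}{\phi\sqrt{2\pi}}\big(1+O(1/y)\big).
\]
Thus (\textbf{A3}) holds with $q=2$ for every $\phi>0$, although the family tends to the Poisson family as $\phi\to0$. This differs from the generalized Poisson model of Zhu (2012), whose conditional variance is proportional to the mean. Any $q>1$ is obtained with $h(y)=(1+y)^{1/q-2}$.

\subsection{The INGARCH(1,1) model}

Let $\lambda_t=\alpha_0+\alpha_1Y_{t-1}+\beta\lambda_{t-1}$, with positive coefficients and $\alpha_1+\beta<1$. Assumption (\textbf{A5}) holds automatically. Indeed, the conditional distributions are non-degenerate, so an almost sure relation $c_0+\sum_kc_kY_{-k}=0$ forces all the $c_k$ to vanish. Moreover, the map $\theta\mapsto(\alpha_0/(1-\beta),\alpha_1,\alpha_1\beta)$, which gives the first three coefficients of $\lambda_0(\theta)$, is injective with a nonsingular Jacobian.

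For the family above with $q=2$, we obtain $\kappa=\log_2\{(1-\beta)/\alpha_1\}$. To indicate its size, take $(\alpha_1,\beta)=(0.15,0.80)$, as in the first simulation design of Diop and Kengne (2020). Then $a=0.75$ and $\kappa\approx0.42$. Squaring the sample size removes one quarter of the leading error of the Poisson QMLE.

\subsection{A 1-knot model}

Consider the model of Davis and Liu (2016),
\[
\lambda_t=\alpha_0+\alpha_1Y_{t-1}+\alpha_2\lambda_{t-1}+\beta(Y_{t-1}-\xi)^+ ,
\]
with $\alpha_0>0$, $\alpha_1,\alpha_2,\beta,\xi\ge0$ and $0<\alpha_1+\beta<1-\alpha_2$. Since $(y-\xi)^+=y-y\wedge\xi$, assumptions (\textbf{A1}) and (\textbf{A2}) hold with $\psi_k=(\alpha_1+\beta)\alpha_2^{k-1}$ and a bounded $R_t$. Under (\textbf{A3}), Theorem \ref{th_tail} applies with $a=(\alpha_1+\beta)/(1-\alpha_2)$. The position of the knot has no effect on $\kappa$.

\section{Proofs of the main results}

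Below, $C$ and $\epsilon$ are positive constants which may change between occurrences, unless they are explicitly fixed.

\subsection{Proof of Proposition \ref{prop_mom}}

We first show that
\begin{equation}\label{mp}
\lambda^{-1}(\E_\lambda Y^p)^{1/p}\longrightarrow m_p(c)\quad\text{as }\lambda\to\infty .
\end{equation}
For $0<c<\infty$, the underlying gamma limit is due to J{\o}rgensen {\it et al.} (1994). Let $z(v)=\lambda/B(B^{-1}(\lambda)-v/\lambda)$. Then
\[
z(0)=1,\qquad z'=\frac{V(\lambda/z)}{(\lambda/z)^2},\qquad \log\E_\lambda e^{-vY/\lambda}=-\int_0^v\frac{dw}{z(w)} .
\]
Suppose that $c<\infty$ and that $\lambda$ is large. On $|v|\le1/(2c+2)$, the function $z$ is defined and stays in $[1/2,3/2]$, and it converges uniformly to $1+cv$. The Laplace transform of $Y/\lambda$ thus converges on a two-sided neighborhood of zero to $(1+cv)^{-1/c}$, or to $e^{-v}$ if $c=0$. This implies (\ref{mp}).

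Suppose that $c=\infty$. Then $z(v)\to\infty$ for each $v>0$. Otherwise $z$ would be bounded on $[0,v]$ along a subsequence, while $z'$ would tend to infinity uniformly on this interval. Hence $Y/\lambda\to0$ in probability. Since its mean is one, it is not bounded in $L^p$ along any subsequence, and (\ref{mp}) follows.

\medskip

(i) Put $\bar a=\sum_ka_k$ and choose $m>m_p(c)$ with $m\bar a<1$. By (\ref{mp}), $(\E_\lambda Y^p)^{1/p}\le C+m\lambda$ for $\lambda\ge\underline c$. For a non-negative process $W$, let $|W|_n=(n^{-1}\sum_{t=1}^n\E[W_t^p|\F_0])^{1/p}$. The variables
\[
e_t=\sum_{k\ge t}a_kY_{t-k}\le C\sum_{j\ge0}(t+j)^{-\nu}Y_{-j}
\]
are $\F_0$-measurable and tend to zero a.s. By induction on $n$, $|Y|_n$ is finite a.s. Minkowski's inequality gives
\[
|Y|_n\le C+m\big(|R|_n+|e|_n+\bar a|Y|_n\big).
\]
By Fatou's lemma, $\liminf|R|_n<\infty$ a.s., and therefore $\liminf|Y|_n<\infty$ a.s. On the other hand, the ergodic theorem and the conditional Fatou lemma give $\liminf|Y|_n^p\ge\E Y_0^p$.

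\medskip

(ii) Choose $m<m_p(c)$ and $\rho$ with $1<\rho<bm$. For $x$ large enough, Jensen's inequality, (\ref{mp}) and (\textbf{A1}) give
\[
\E(Y_0^p-x)^+\ge\E\big((m\lambda_0)^p-x\big)^+\ge\E\big((\rho Y_0)^p-x\big)^+ .
\]
Since $Y_0$ is unbounded and $\rho>1$, this is impossible if $\E Y_0^p<\infty$. \qed

\subsection{Proof of Theorem \ref{th_tail}}

In (\textbf{A3}) we may take $\delta<1/q$, so that $|H(x)-h_*x^{1/q}|\le Cx^{1/q-\delta}$ for all $x>0$. In particular,
\begin{equation}\label{hsum}
\sum_y(y\wedge x)h(y)\le H(x)+x\int_x^\infty H(y)y^{-2}dy\le Cx^{1/q}.
\end{equation}
Hence $h$ is summable, and we normalize it by $\sum_yh(y)=1$. Let $G$ be a gamma variable with shape $1/q$ and scale one. Auxiliary variables are always taken independent of the process. Put
\[
\lambda_*=h_*\Gamma(1+1/q),\qquad \chi(z)=\PP(zG^{1/q}>\lambda_*),\qquad M_\lambda(x)=\E_\lambda[Y;Y>x],\qquad M(x)=\E[Y_0;Y_0>x].
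\]
Markov's inequality and the bound $\PP(G\le x)\le Cx^{1/q}$ give
\begin{equation}\label{chi}
\chi(z)\le Cz,\qquad 1-\chi(z)\le C/z .
\end{equation}
We start with some estimates on the family.

\begin{lem}\label{lem_fam}
Assume (\textbf{A3}) and write $s=-B^{-1}(\lambda)$. Uniformly in $\lambda\ge\underline c$ and $x\ge1$:
\begin{enumerate}
\item[(a)] $s\asymp\lambda^{-q}$, $V(\lambda)\asymp\lambda/s$, $\E_\lambda Y^j\le C\lambda s^{1-j}$ for $j=2,3$, and $g_\lambda(y)\le Ce^{-sy}$;
\item[(b)] $\E_\lambda[Y\wedge x]\le Cx^{1/q}$;
\item[(c)] $|M_\lambda(x)-\lambda\chi(\lambda x^{-1/q})|\le C\lambda x^{-\epsilon}$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem_fam}.}
We have $g_\lambda(y)\le e^{-sy}h(y)/h(0)$. This gives the last part of (a) and, with (\ref{hsum}), part (b). Also by (\ref{hsum}), $0\le1-e^{A(-s)}\le Cs^{1-1/q}$. Integration by parts against $H$ shows that, as $s\to0$,
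\begin{equation}\label{abel}
\sum_{y\le z/s}ye^{-sy}h(y)=\lambda_*s^{-1/q}\big\{\PP(G\le z)+O(s^\delta)\big\}\quad\text{uniformly in }z\in(0,\infty],
\end{equation}
and that $\sum_yy^je^{-sy}h(y)\sim\lambda_*s^{1-j-1/q}\,\E G^{j-1}$. Taking $z=\infty$, we get $\lambda=\lambda_*s^{-1/q}(1+O(s^\epsilon))$. In particular $\lambda s\to0$ and $V(\lambda)\sim\lambda/(qs)$. This proves (a) for large $\lambda$, and continuity extends it to $[\underline c,\infty)$.

By (\ref{abel}), $M_\lambda(x)/\lambda=\PP(G>sx)+O(s^\delta)$. Now $s=(\lambda_*/\lambda)^q(1+O(\lambda^{-\epsilon}))$, and $\log G$ has a bounded density. Therefore $M_\lambda(x)/\lambda=\chi(\lambda x^{-1/q})+O(\lambda^{-\epsilon})$ uniformly in $x$, which proves (c) for $\lambda\ge x^{1/(2q)}$. For smaller $\lambda$ both terms are small: $M_\lambda(x)/\lambda\le\E_\lambda Y^2/(\lambda x)\le Cx^{-1/2}$ and $\chi(\lambda x^{-1/q})\le Cx^{-1/(2q)}$. \qed

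Let $\tau$ be independent of $G$, with $\PP(\tau=k)=\psi_k/a$. Define
\[
N=\log(\psi_\tau/\lambda_*)+q^{-1}\log G,\qquad T(u)=M(e^u),\quad u\in\R .
\]
The next lemma is the functional equation announced in the introduction.

\begin{lem}\label{lem_eq}
Under (\textbf{A2}) and (\textbf{A3}),
\begin{equation}\label{renewal}
T(u)=a\,\E T(u/q-N)+r(u),\qquad\text{where }|r(u)|\le C\min(1,e^{-\epsilon u}).
\end{equation}
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem_eq}.}
Since $|r|\le\mu$, we may assume that $u\ge0$. Put $w=e^{u/q}$ and $\varphi(z)=z\chi(z/w)$. Lemma \ref{lem_fam}(c) and the definition of $N$ give
\[
|T(u)-\E\varphi(\lambda_0)|\le C\mu e^{-\epsilon u},\qquad a\,\E T(u/q-N)=\sum_k\E\varphi(\psi_kY_{-k}).
\]
Let $\widetilde G$ be a gamma variable with shape $1+1/q$ and scale one, and put $\Xi=\lambda_*\widetilde G^{-1/q}$. We have
\[
\PP(\widetilde G>x)=\PP(G>x)+\frac{x^{1/q}e^{-x}}{\Gamma(1+1/q)},\qquad \E[\widetilde G^{-1/q};\widetilde G>x]=\frac{e^{-x}}{\Gamma(1+1/q)} .
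\]
It follows that $\varphi(z)=\E(z-w\Xi)^+$. We therefore compare $\E(\lambda_0-v)^+$ with $\sum_k\E(\psi_kY_{-k}-v)^+$ for $v>0$.

Let $L=\sum_k\psi_kY_{-k}$ and $z_k=(\psi_kY_{-k})\wedge v$. First,
\[
|(\lambda_0-v)^+-(L-v)^+|\le|R_0|\one_{\{L+|R_0|>v\}} .
\]
Next, for every integer $m\ge1$,
\[
(L-v)^+-\sum_k(\psi_kY_{-k}-v)^+=\Big(\sum_kz_k-v\Big)^+\le\frac1v\sum_{j<k\le m}z_jz_k+\sum_{k>m}z_k .
\]
Here we used Bonferroni's inequality $\sum_kp_k-\sum_{j<k}p_jp_k\le1$ for $p_k=z_k/v\in[0,1]$. For $j<k$, the variable $z_k$ is $\F_{-j-1}$-measurable. If $v\ge1$, Lemma \ref{lem_fam}(b) gives $\E[z_j|\F_{-j-1}]\le Cv^{1/q}$. Hence
\[
\E\Big(\sum_kz_k-v\Big)^+\le C\mu\big(mv^{1/q-1}+m^{1-\nu}\big)\le C\mu v^{-\epsilon},
\]
on taking $m=\lceil v^{(1-1/q)/2}\rceil$. The final bound also holds for $v<1$, since the left side is at most $\mu$. Set $v=w\Xi$ and note that $\Xi$ has all negative moments. We obtain
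\begin{equation}\label{rbound}
|r(u)|\le C\mu e^{-\epsilon u}+\E\big[|R_0|;\,L+|R_0|>e^{u/q}\Xi\big],\qquad u\ge0,
\end{equation}
where $C$ and $\epsilon$ depend only on the family, $\underline c$ and $(\psi_k)$. The last term decays exponentially in $u$, by the inequalities of H\"older and Markov. \qed

We now prove the theorem in three steps. Fix $\epsilon\in(0,1/q)$ for which (\ref{renewal}) and (\ref{rbound}) hold, and put $\mathcal E(u)=\min(1,e^{-\epsilon u})$. Note that $\mathcal E(u-z)\le\mathcal E(u)\max(1,e^{\epsilon z})$.

\medskip
\noindent({\bf 1.}) {\it Solution of the equation.}
Let $N_0,N_1,\ldots$ be independent copies of $N$, and put $S_n=\sum_{j=0}^{n-1}q^{-j}N_j$ and $S=S_\infty$. We have $\E|N|<\infty$, because $\sum_k\psi_k|\log\psi_k|<\infty$. We also have $\E e^N<\infty$. Thus $\E|S|<\infty$ and, by Jensen's inequality, $\sup_{n\le\infty}\E e^{S_n}<\infty$. The variable $N+S_n/q$ has the law of $S_{n+1}$, and $T$ is bounded. Iterating (\ref{renewal}) therefore gives
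\[
T=r+T_1,\qquad T_1(u)=\sum_{n\ge1}a^nF_n(q^{-n}u),\qquad F_n(u)=\E r(u-S_n).
\]
For $1\le n\le\infty$, write $S_n=q^{-1}\log G+S_n'$ with independent summands; again $\sup_n\E e^{S'_n}<\infty$. The density of $q^{-1}\log G$ is $p_G(z)=\exp(z-e^{qz})/\Gamma(1+1/q)$, and each of its derivatives is integrable against $1+e^z$. Hence $F_n$ is smooth and $|F_n^{(m)}|\le C_m\mathcal E$, uniformly in $1\le n\le\infty$. Put $F=F_\infty$. Then $F(u)=\E F_n(u-q^{-n}S)$, and the mean value theorem gives
\begin{equation}\label{Fn}
|F^{(m)}-F_n^{(m)}|\le C_m'\,q^{-n}\mathcal E .
\end{equation}
Define
\begin{equation}\label{Phi}
\Phi(u)=\sum_{n\in\Z}a^nF(q^{-n}u),\qquad u>0 .
\end{equation}
The series and all its derivatives converge locally uniformly, and $\Phi(qu)=a\Phi(u)$. As $a=q^{-\kappa}$, it follows that $\Phi^{(m)}(u)=O(u^{-\kappa-m})$. For $u\ge1$ and fixed $m\ge0$,
\begin{equation}\label{sums}
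\sum_{n\le0}a^nq^{-nm}\mathcal E(q^{-n}u)=O(e^{-\epsilon u}),\qquad\sum_{n\ge1}a^nq^{-nm}\mathcal E(q^{-n}u)=O(u^{-\kappa-m}).
\end{equation}
Together with (\ref{Fn}), this shows that $T_1^{(m)}(u)=\Phi^{(m)}(u)+O(u^{-\kappa-m-1})$. The case $m=0$ proves (\ref{tail1}).

\medskip
\noindent({\bf 2.}) {\it The tail probability.}
By Fubini's theorem and the case $m=1$,
\begin{align*}
e^u\PP(Y_0>e^u)&=\int_0^\infty e^{-z}\{T(u)-T(u+z)\}dz\\
&=-\int_0^\infty e^{-z}T_1'(u+z)dz+O(e^{-\epsilon u})=-\Phi'(u)+O(u^{-\kappa-2}).
\end{align*}
This is (\ref{tail2}). The periodicity of $\Pi$ follows from $q\Phi'(qu)=a\Phi'(u)$.

\medskip
\noindent({\bf 3.}) {\it Strict positivity.}
By (\ref{tail1}), $\Phi(u)=\lim_na^{-n}T(q^nu)$, so $\Phi$ is non-negative and non-increasing. Put $\overline T(u)=\E T(u-S)$. Averaging (\ref{renewal}) over $S$ gives
\begin{equation}\label{Tbar}
\overline T(u)=a\overline T(u/q)+F(u).
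\end{equation}
Thus $\overline T(u)=\sum_{n\ge0}a^nF(q^{-n}u)$, and (\ref{sums}) yields
\begin{equation}\label{close}
\overline T^{(m)}(u)=\Phi^{(m)}(u)+O(e^{-\epsilon u}),\qquad m=0,1 .
\end{equation}
The density $p_S(z)=\E p_G(z-S'_\infty)$ of $S$ is bounded, continuous and positive. Restricting this expectation to an event on which $S'_\infty$ is bounded, we see that $p_S(z)\ge e^z/C$ for $z\le0$. With $\rho=1+\epsilon/2$ and $u>0$, it follows that
\begin{equation}\label{lower}
-\overline T'(u)=\E\big[Y_0\,p_S(u-\log Y_0);Y_0>0\big]\ge C^{-1}e^{-\epsilon u/2}\{T(u)-T(\rho u)\}.
\end{equation}

Suppose that $\Phi'(u_0)=0$. Then $\Phi'$ vanishes at every $u=q^nu_0$. At these points, (\ref{close}) and (\ref{lower}) give $T(u)-T(\rho u)=O(e^{-\epsilon u/2})$. Multiplying by $a^{-n}$ and letting $n\to\infty$, we get $\Phi(u_0)=\Phi(\rho u_0)$. Hence $\Phi$ is constant on $[u_0,\rho u_0]$, and $\Phi'(\rho u_0)=0$. By induction $\Phi$ is constant on $[u_0,\infty)$, and the functional equation forces $\Phi\equiv0$.

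Then (\ref{close}) gives $\PP(S\ge0)T(u)\le\overline T(u)=O(e^{-\epsilon u})$, so that $\E Y_0^{1+\epsilon/2}<\infty$. This contradicts Proposition \ref{prop_mom}(ii), which applies with $c=\infty$ by Lemma \ref{lem_fam}(a). Therefore $\Phi'<0$ everywhere, and $\Phi$ and $\Pi$ are strictly positive. \qed

\subsection{Proof of Proposition \ref{prop_osc}}

Let $\omega\ge e$, take $\underline c=1$ and put $l=\log\omega$. Here $\mu=\omega/(1-a)$, and the law of $S$ does not depend on $\omega$. By (\ref{rbound}) and Markov's inequality, $|r(u)|\le C\omega\,\mathcal E(u-ql)$, with $C$ and $\epsilon$ independent of $\omega$. The same bound holds for $F$.

Since $\lambda_0\ge\omega$, Lemma \ref{lem_fam}(c) shows that $T(vl)/\mu\to1$ as $\omega\to\infty$, for each $v\in(0,q)$. By monotonicity, the same is true of $\overline T$. Hence (\ref{Tbar}) gives $F(vl)/\omega\to1$ for $v\in(0,q)$, while the preceding bound gives $F(vl)/\omega\to0$ for $v>q$. Dominated convergence in (\ref{Phi}) yields
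\[
\Phi(vl)/\omega\longrightarrow(1-a)^{-1}\quad\text{for every }v\in(1,q).
\]
Fix $1<v_1<v_2<q$. If $\Pi$ is constant, then $\Phi$ is proportional to $u^{-\kappa}$, and $\Phi(v_1l)/\Phi(v_2l)=(v_2/v_1)^\kappa>1$. This is impossible for large $\omega$, since the ratio tends to one. \qed

\subsection{Proof of Theorem \ref{th_qmle}}

Take $\underline c=\min_\Theta\alpha_0$. Let $\pi_0=1$, $\pi_k=0$ for $k<0$, and $\pi_k=\sum_i\beta_i\pi_{k-i}$ for $k\ge1$. Then
\[
\lambda_t(\theta)=\sum_{k\ge1}\psi_k(\theta)Y_{t-k}+R_t(\theta),\quad\psi_k(\theta)=\sum_{i\ge1}\alpha_i\pi_{k-i},\quad R_t(\theta)=\sum_{k\ge1}\pi_{k-1}(\alpha_0+\gamma^TX_{t-k}).
\]
Each coefficient at lag $k$ is a polynomial in $\theta$ of degree at most $k$ with non-negative coefficients. On $\Theta$, its derivatives of order $m$ are therefore bounded by $Ck^m$ times its value. In particular, $\|\dot\psi_k\|\le Ck\psi_k$. Put $\Lambda_t=\sup_\Theta\lambda_t(\theta)$ and $Z_t=1+Y_t+\|X_t\|$. The following bounds replace the missing moments.

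\begin{lem}\label{lem_env}
Under (\textbf{A4}), the coefficients at lag $k$ are $O(\bar\rho^{\,k})$ uniformly on $\Theta$, for some $\bar\rho<1$. There is a stationary sequence of $\F_{t-1}$-measurable variables $K_t\ge1$ such that
\[
\sup_\Theta\Big\|\frac{\partial^j\log\lambda_t(\theta)}{\partial\theta^j}\Big\|\le CK_t^j\quad(j=1,2),\qquad\E[\Lambda_0K_0^m]<\infty\quad\text{for all }m\ge0 .
\]
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem_env}.}
If $d_2=0$, there are finitely many lags and we take $K_t=1$. Otherwise, let $\rho=\rho(\theta)\in(0,1)$ solve $\sum_i\beta_i\rho^{-i}=1$, and let $\bar\rho=\max_\Theta\rho$. For $k\ge d_2$, the number $\pi_k\rho^{-k}$ is a convex combination of the $d_2$ preceding ones, and the initial ones are positive. Hence $\pi_k\asymp\rho^k$ and $\psi_k\asymp\rho^k$ uniformly on $\Theta$. With $Q_m(\rho)=\sum_{k\ge1}k^m\rho^kZ_{t-k}$, we obtain
\[
\lambda_t(\theta)\asymp Q_0(\rho),\qquad\|\partial^j\lambda_t(\theta)/\partial\theta^j\|\le CQ_j(\rho).
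\]
The ratio $Q_m/Q_0$ is the $m$-th moment of a probability distribution on the lags. It is non-decreasing in $\rho$, because its derivative in $\log\rho$ is the covariance of $k^m$ and $k$. Take $K_t=\{Q_2(\bar\rho)/Q_0(\bar\rho)\}^{1/2}$. Lyapunov's inequality gives the bounds on the derivatives. It also gives $\Lambda_tK_t^m\le CQ_m(\bar\rho)$ for $m\ge2$, and the right side is integrable. \qed

The next lemma applies to all the estimators under study.

\begin{lem}\label{lem_M}
Assume (\textbf{A4}) and (\textbf{A5}). Let $\ell(y,z)$ be twice continuously differentiable in $z$, with $|\ell'|+|\ell''|\le C(1+y+e^z)$ for $z\ge\log\underline c$. Suppose that, for each $\lambda\ge\underline c$, the function $z\mapsto\E_\lambda[\ell(Y,z)-\ell(Y,\log\lambda)]$ has its unique minimum at $\log\lambda$, and that $\E_\lambda\ell'(Y,\log\lambda)=0<\E_\lambda\ell''(Y,\log\lambda)$.

Then $J_\ell=\E[\ell''(Y_0,\log\lambda_0)D_0D_0^T]$ is finite and positive definite. Any minimizer $\theta_n$ of $\sum_{t=1}^n\ell(Y_t,\log\widehat\lambda_t(\theta))$ over $\Theta$ converges a.s.\ to $\theta^*$, and a.s.
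\[
\theta_n-\theta^*=-\big(J_\ell^{-1}+o(1)\big)\Big\{\frac1n\sum_{t=1}^n\ell'(Y_t,\log\lambda_t)D_t+O(1/n)\Big\}.
\]
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem_M}.}
For $j\le2$ and $\varrho\in(\bar\rho,1)$,
\begin{equation}\label{init}
\sup_\Theta\Big\|\frac{\partial^j(\widehat\lambda_t-\lambda_t)}{\partial\theta^j}\Big\|\le C\sum_{k\ge t}k^j\bar\rho^{\,k}Z_{t-k}=O(\varrho^t)\quad\text{a.s.}
\end{equation}
The sequences $Y_t$, $\Lambda_t$ and $K_t$ are stationary and integrable, hence $O(t)$ a.s. Replacing $\widehat\lambda_t$ by $\lambda_t$ therefore changes the averaged criterion and its gradient by $O(1/n)$, uniformly on $\Theta$.

Put $W_t(\theta)=\ell(Y_t,\log\lambda_t(\theta))-\ell(Y_t,\log\lambda_t)$. By Lemma \ref{lem_env} and the convexity of $\Theta$, the function $W_t$ and its first two derivatives are bounded by $C(1+Y_t+\Lambda_t)K_t^2$. This bound is integrable, since $\E[Y_tK_t^2]=\E[\lambda_tK_t^2]$. The averages of a stationary ergodic sequence of continuous functions on a compact set, with an integrable envelope, converge uniformly a.s.\ (Ranga Rao (1962)). This applies to $W_t$ and to its Hessian.

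By conditioning on $\F_{-1}$ and using (\textbf{A5}), we see that $\E W_0(\theta)$ has its unique minimum at $\theta^*$, and that the expected Hessian at $\theta^*$ is the positive definite matrix $J_\ell$. Consistency follows. For large $n$, the gradient of the criterion vanishes at $\theta_n$, and its Taylor expansion around $\theta^*$ gives the last assertion. \qed

For the loss $\ell(y,z)=e^z-yz$ we have $J_\ell=J$. Lemma \ref{lem_M} gives the consistency of $\widetilde\theta_n$ and
\begin{equation}\label{expansion}
\widetilde\theta_n-\theta^*=\big(J^{-1}+o(1)\big)\big(U_n+O(1/n)\big),\qquad U_n=\frac1n\sum_{t=1}^n(Y_t-\lambda_t)D_t .
\end{equation}
Put $y_n=n(\log n)^{-\kappa}$ and $\widehat M_n(x)=n^{-1}\sum_{t=1}^nY_t\one_{\{Y_t>x\}}$. By (\ref{tail2}),
\begin{equation}\label{max}
\PP\Big(\max_{1\le t\le n}Y_t>y_n\Big)\le n\PP(Y_0>y_n)\le C/\log n .
\end{equation}
We need an empirical counterpart of Lemma \ref{lem_eq}.

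\begin{lem}\label{lem_emp}
Under the conditions of Theorem \ref{th_qmle}, for $n\ge3$ and $3\le x\le y_n$,
\begin{equation}\label{emp}
U_n=\frac1n\sum_{t=1}^nY_t\one_{\{Y_t>x\}}D_t-\dot a\,\widehat M_n(x^{1/q})+\zeta_n(x),\qquad\E\|\zeta_n(x)\|\le C(\log x)^{-\kappa-1/4},
\end{equation}
where $C$ depends neither on $n$ nor on $x$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem_emp}.}
Write $Y_t-\lambda_t=Y_t\one_{\{Y_t>x\}}-M_{\lambda_t}(x)+\xi_t$, where $\xi_t$ is $Y_t\one_{\{Y_t\le x\}}$ minus its conditional mean given $\F_{t-1}$.

\medskip
(i) {\it The martingale term.} By (\ref{tail2}), $\E[Y_0^2;Y_0\le x]\le Cx(\log x)^{-1-\kappa}$. By Lemma \ref{lem_env}, $\E[Y_0^2K_0^m;Y_0\le x]\le x\,\E[\lambda_0K_0^m]\le C_mx$. H\"older's inequality with $m=4(1+\kappa)$ gives
\begin{equation}\label{second}
\E[Y_0^2K_0^2;Y_0\le x]\le Cx(\log x)^{-\kappa-1/2}.
\end{equation}
The $\xi_tD_t$ are martingale differences, and $x/n\le(\log n)^{-\kappa}\le(\log x)^{-\kappa}$. Therefore
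\[
\E\Big\|\frac1n\sum_{t=1}^n\xi_tD_t\Big\|^2\le C(\log x)^{-2\kappa-1/2}.
\]

(ii) {\it The predictable term.} Put $w=x^{1/q}$ and $\chi_t=\chi(\lambda_t/w)\in[0,1]$. By (\ref{chi}), $\E\chi_t\le C/w$. By Lemma \ref{lem_fam}(c), the vector $M_{\lambda_t}(x)D_t$ differs by $O(x^{-\epsilon})$ in $L^1$ from
\[
\chi_t\dot\lambda_t=\chi_t\dot R_t+\sum_k\dot\psi_kY_{t-k}\chi_t .
\]
Since $\dot R_t\in L^{1+\delta}$, H\"older's inequality gives $\E\|\chi_t\dot R_t\|\le Cx^{-\epsilon}$.

Let $v=\exp\sqrt{\log x}$, and consider a lag $k$ with $\psi_k>0$; at the other lags $\dot\psi_k=0$. We split according to whether $Y_{t-k}$ lies in $[0,w/v]$, $(w/v,wv]$ or $(wv,\infty)$. In the last case $\lambda_t\ge\psi_kwv$, so that $1-\chi_t\le C(\psi_kv)^{-1/2}$ by (\ref{chi}). We obtain
\[
\E\big[Y_{t-k}\,|\chi_t-\one_{\{Y_{t-k}>w\}}|\big]\le\frac Cv+\{M(w/v)-M(wv)\}+\frac{C}{\sqrt{\psi_kv}} .
\]
By (\ref{tail1}) and $\Phi'(u)=O(u^{-\kappa-1})$, the term in braces is at most $C(\log x)^{-\kappa-1/2}$. Multiply by $\|\dot\psi_k\|\le Ck\psi_k$ and sum over $k$. Since $\sum_kk\psi_k^{1/2}<\infty$,
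\[
\E\Big\|M_{\lambda_t}(x)D_t-\sum_k\dot\psi_kY_{t-k}\one_{\{Y_{t-k}>w\}}\Big\|\le C(\log x)^{-\kappa-1/2}.
\]
Finally, $\sum_k\dot\psi_k=\dot a$. The average over $t=1,\ldots,n$ of the sum in the last display thus differs from $\dot a\widehat M_n(w)$ only by boundary terms. Their $L^1$ norm is at most $2\mu n^{-1}\sum_kk\|\dot\psi_k\|\le C/x$. \qed

We can now complete the proof of the theorem.

\medskip
\noindent({\bf 1.}) {\it The average residual.}
Let $\theta^\circ$ be $\theta^*$ with the $\beta_i^*$ replaced by zero. For fixed $\beta_1,\ldots,\beta_{d_2}$, both $\lambda_t(\theta)$ and $a(\theta)$ are linear in the other coordinates. Hence $D_t^T\theta^\circ=1$ and $\dot a^T\theta^\circ=a$; in particular, $\dot a\ne0$. With $\Delta_n=U_n^T\theta^\circ$, (\ref{emp}) gives
\begin{equation}\label{scalar}
\Delta_n=\widehat M_n(x)-a\widehat M_n(x^{1/q})+\zeta_n(x)^T\theta^\circ,\qquad3\le x\le y_n .
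\end{equation}
The left side does not depend on $x$. We use this to descend from $y_n$ to a fixed level, where the ergodic theorem applies.

Fix $\bar x\ge3^q$, and let $n$ be large. Put $x_j=y_n^{1/q^j}$, and let $j_n$ be the first index with $x_j\le\bar x$. Then $j_n\to\infty$, $\bar x^{1/q}<x_{j_n}\le\bar x$, and $a^j=(\log x_j/\log y_n)^\kappa$. Multiply (\ref{scalar}) at $x_j$ by $a^j$, and sum over $0\le j<j_n$. The sum telescopes to
\[
\frac{1-a^{j_n}}{1-a}\Delta_n=\widehat M_n(y_n)-a^{j_n}\widehat M_n(x_{j_n})+\sum_{j<j_n}a^j\zeta_n(x_j)^T\theta^\circ .
\]
In the following bounds, $C$ does not depend on $\bar x$. By (\ref{max}), the first term on the right is zero with probability tending to one. The $L^1$ norm of the third term is at most
\[
C(\log y_n)^{-\kappa}\sum_{j<j_n}(\log x_j)^{-1/4}\le C(\log n)^{-\kappa}(\log\bar x)^{-1/4}.
\]
For the second term, the ergodic theorem gives $\sup_{0\le x\le\bar x}|\widehat M_n(x)-M(x)|\to0$ a.s., since only finitely many integer levels are involved. As $a^{j_n}\le(\log\bar x/\log y_n)^\kappa$, replacing $\widehat M_n$ by $M$ costs $o((\log n)^{-\kappa})$. Moreover, $a^{j_n}\Phi(\log x_{j_n})=\Phi(\log y_n)$, so (\ref{tail1}) gives
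\[
|a^{j_n}M(x_{j_n})-\Phi(\log y_n)|\le C(\log n)^{-\kappa}(\log\bar x)^{-1}.
\]
Also $\Phi(\log y_n)=\Phi(\log n)+o((\log n)^{-\kappa})$. Letting first $n$ and then $\bar x$ tend to infinity, we conclude that
\begin{equation}\label{Delta}
\Delta_n=-(1-a)\Phi(\log n)+o_P\big((\log n)^{-\kappa}\big).
\end{equation}

\noindent({\bf 2.}) {\it The score.}
Take $x=y_n$ in (\ref{emp}) and (\ref{scalar}), and use (\ref{max}). Up to terms which are $o_P((\log n)^{-\kappa})$, we have $U_n=-\dot a\widehat M_n(y_n^{1/q})$ and $\Delta_n=-a\widehat M_n(y_n^{1/q})$. Hence $U_n=a^{-1}\dot a\,\Delta_n+o_P((\log n)^{-\kappa})$. Since $\Phi(\log n)\asymp(\log n)^{-\kappa}$, (\ref{bias}) follows from (\ref{expansion}) and (\ref{Delta}).

\medskip
\noindent({\bf 3.}) {\it The sandwich matrix.}
The uniform ergodic theorem with envelope $C\Lambda_tK_t^2$, together with (\ref{init}) and the consistency of $\widetilde\theta_n$, gives $\widehat J_n\to J$ a.s. Next,
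\[
\frac1n\operatorname{tr}\widehat I_n\le\frac2{n^2}\sum_{t=1}^nY_t^2\|\widehat D_t\|^2+\frac2{n^2}\sum_{t=1}^n\sup_\Theta\Big\|\frac{\partial\widehat\lambda_t}{\partial\theta}\Big\|^2 .
\]
By Lemma \ref{lem_env} and (\ref{init}), $\sup_{t\ge1}\sup_\Theta\|\widehat D_t\|/K_t<\infty$ a.s. By (\ref{max}) and (\ref{second}) with $x=y_n$,
\[
n^{-2}\sum_{t=1}^nY_t^2K_t^2=O_P\big((\log n)^{-2\kappa-1/2}\big).
\]
This bounds the first term. For the second, we have $\|\partial\widehat\lambda_t/\partial\theta\|\le C+C\sum_{k<t}k\bar\rho^{\,k}Z_{t-k}$. By Young's convolution inequality, the second term is at most $Cn^{-2}\sum_{t=1}^n(1+Y_t^2+\|X_t\|^2)$. The sum of the $Y_t^2$ has just been bounded, and
\[
\sum_{t=1}^n\|X_t\|^2\le\Big(\sum_{t=1}^n\|X_t\|^{1+\delta}\Big)^{2/(1+\delta)}=O_P(n^{2/(1+\delta)}).
\]
Thus $\widehat\Omega_n=O_P((\log n)^{-2\kappa-1/2})$. The ellipsoid has diameter $O_P((\log n)^{-\kappa-1/4})$, while by (\ref{bias}) its center lies at a distance of exact order $(\log n)^{-\kappa}$ from $\theta^*$. \qed

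\subsection{Proof of Theorem \ref{th_mdpde}}

Let $\lambda=e^z\ge\underline c$, and let $\sigma(y)=\partial\log g_\lambda(y)/\partial z=(y-\lambda)\lambda/V(\lambda)$. Its derivative in $z$ is
\[
\sigma'(y)=-\frac{\lambda^2}{V(\lambda)}+\sigma(y)\Big(1-\frac{\lambda V'(\lambda)}{V(\lambda)}\Big).
\]
In an exponential family, $V(\lambda)V'(\lambda)=\E_\lambda(Y-\lambda)^3$. Lemma \ref{lem_fam}(a) therefore shows that $s$, $\lambda s$ and $\lambda V'(\lambda)/V(\lambda)$ are bounded, and that
\[
|\sigma(y)|+|\sigma'(y)|\le C(1+sy),\qquad\E_\lambda(1+sY)^2\le C .
\]
For every $\alpha\ge0$, differentiation gives
\begin{align*}
\frac{\ell_\alpha'(y,z)}{1+\alpha}&=\sum_k\sigma(k)g_\lambda(k)^{1+\alpha}-\sigma(y)g_\lambda(y)^\alpha,\\
\frac{\ell_\alpha''(y,z)}{1+\alpha}&=\sum_k\big\{\sigma'(k)+(1+\alpha)\sigma(k)^2\big\}g_\lambda(k)^{1+\alpha}-\big\{\sigma'(y)+\alpha\sigma(y)^2\big\}g_\lambda(y)^\alpha .
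\end{align*}
Since $g_\lambda(y)\le Ce^{-sy}$, the quantity $\alpha\sigma(y)^2g_\lambda(y)^\alpha$ is bounded. Hence $|\ell_\alpha'|+|\ell''_\alpha|\le C(1+sy)\le C(1+y)$, and
\[
\E_\lambda\ell_\alpha'(Y,z)=0,\qquad\E_\lambda\ell'_\alpha(Y,z)^2\le C,\qquad\E_\lambda\ell_\alpha''(Y,z)=(1+\alpha)\sum_k\sigma(k)^2g_\lambda(k)^{1+\alpha}>0 .
\]
The expected excess loss is the density power divergence between two members of the family. It is non-negative and vanishes only when they coincide (Basu {\it et al.} (1998)). Thus Lemma \ref{lem_M} applies.

The vectors $\ell'_\alpha(Y_t,\log\lambda_t)D_t$ are stationary ergodic martingale differences. They are square integrable, because $\E K_0^2<\infty$. By Billingsley (1961), their sum divided by $\sqrt n$ converges in distribution to $\mathcal N_d(0,I_\alpha)$. The result follows from the expansion in Lemma \ref{lem_M}.

For the geometric loss, $\ell'=(\lambda-y)/(1+\lambda)$ and $\ell''=(1+y)\lambda/(1+\lambda)^2$, so Lemma \ref{lem_M} applies again. If $q\le2$, then $\E_\lambda\ell'(Y,z)^2\le C\lambda^{q-1}\le C\lambda$. The score is square integrable because $\E[\lambda_0K_0^2]<\infty$, and we conclude in the same way. \qed

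\end{document}
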